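# On the Global Behavior of the Tapia Indicators: A 0–½–1 Law for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near the solution set of a monotone linear complementarity problem, the Tapia indicators approach 0, ½ or 1. We show that these three values govern the whole central path. Every strictly feasible monotone problem of order $n$ has a set of $O(n^{9/2}2^n)$ exceptional values of the gap, whatever its data. Throughout a fixed wide neighborhood of the path, the distance of the indicators from $\{0,\frac12,1\}^n$ decays exponentially in the logarithmic distance of the gap from this set. The base 2 cannot be lowered, and the factor $2^n$ disappears on average over sign changes of the variables. We also give a method that steps along parabolas selected by the indicators. From a well-centered feasible point, and with exact line searches, it finds an exact solution in $O(n^62^n)$ iterations. On every instance its iteration count is within a polynomial factor of that of any method following polynomial arcs of bounded degree in the neighborhood.

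**Keywords:** Interior-point methods, Tapia indicators, central path, strict complementarity.

**Abbreviated Title:** Global Behavior of the Tapia Indicators.

**AMS(MOS) subject classifications:** 90C33, 90C51, 65K05.

## 1 Introduction

Our subject is the monotone linear complementarity problem

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0, \tag{1.1}$$

where $q\in\mathbf R^n$ and $M\in\mathbf R^{n\times n}$ is positive semidefinite, but not necessarily symmetric. Linear and convex quadratic programs are special cases. Let $\mathcal B$ contain the indices with $x_i>0$ at some solution, $\mathcal N$ those with $y_i>0$ at some solution, and $\mathcal J$ the remaining ones. Strict complementarity fails when $\mathcal J\neq\emptyset$.

The Tapia indicator [16, 6] of a variable is the factor by which a Newton step multiplies it. Using estimates of Monteiro and Wright [12], El-Bakry, Tapia and Zhang [5] showed that for feasible, centered iterates the indicator of $x_i$ tends to 1 on $\mathcal B$, to ½ on $\mathcal J$, and to 0 on $\mathcal N$. In their experiment the indicators settled well before the variables became small.

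The final stage of the iteration is now well understood. Sturm [15] gave error bounds for Tapia-type indicators. Stoer and Wechs [13] proved that the path is analytic in the square root of its parameter, and superlinear methods for $\mathcal J\ne\emptyset$ appear in [11, 14, 15]. Other identification procedures are given in [7, 9]. All of these results take effect below a threshold that depends on $M$ and $q$ and can be arbitrarily small.

A global theory exists for linear programming. Vavasis and Ye [17] divided the central path into straight and curved parts, with bounds depending on the constraint matrix. Allamigeon, Dadush, Loho, Natura and Végh [2], in the work closest to ours, removed that dependence. They divide the path into *polarized* segments, on which each variable is roughly constant or roughly proportional to the gap. Their method is optimal, up to a polynomial factor, among methods that take straight steps in a wide neighborhood. Exponential lower bounds are proved in [1, 3]. For (1.1), no finite division into polarized segments exists when $\mathcal J\neq\emptyset$.

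We prove that one additional exponent, ½, is enough to describe the entire path. For strictly feasible monotone problems our results are as follows.

- Away from $O(n^{9/2}2^n)$ values of the gap, the indicators at all centered feasible points are near $\{0,\frac12,1\}^n$ (Theorem 3.1). For centered iterates with geometrically decreasing gap, the sum of the deviations over *all* iterations is therefore bounded independently of $M$ and $q$.
- Given a well-centered starting point, the indicators yield a finitely terminating method. Its iteration count is within a factor polynomial in $n$, $d$ and $\log(1/\gamma)$ of that of any method following arcs of degree $d$ with centrality $\gamma$ (Theorems 4.1 and 4.2). This extends the optimality theorem of [2] to (1.1) and to higher-order methods, with a larger polynomial.
- The base 2 is exact, both for the indicators and for such methods (Theorem 5.1).

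To our knowledge, no data-independent result of this kind has been published for (1.1). The main new tool is a differential inequality, Lemma 3.1, which prevents the indicators from resting at any other values.

Section 2 fixes the setting. Section 3 proves the global law and extends it to a class of infeasible iterates. Section 4 presents the method, Section 5 the extremal example, and Section 6 some closing comments.

## 2 The Algorithm and Indicators

Products, quotients and powers of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Put $\mathcal L=\{0,\frac12,1\}^n$. Distances to $\mathcal L$ are taken in the maximum norm. Monotonicity says that

$$u^Tv\ge0\quad\text{for all }(u,v)\in\mathcal W=\{(u,Mu):u\in\mathbf R^n\}. \tag{2.1}$$

Except in Proposition 3.1, we assume that (1.1) has a strictly feasible point. The *level* of such a point is $\lambda=\log(x^Ty/n)$. For $0<\gamma\le1/n$ define the wide neighborhood

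$$\mathcal C(\gamma)=\{(x,y)>0:\ y=Mx+q,\ \ x_iy_i\ge\gamma\,x^Ty\ \text{ for all }i\}.$$

This is the centrality condition (A2) of [5].

The generic primal-dual algorithm moves along the Newton direction with a target $\mu\geq 0$:

$$(\Delta x,\Delta y)\in\mathcal W,\qquad y\,\Delta x+x\,\Delta y=\mu e-xy. \tag{2.2}$$

**The Tapia indicator.** With the direction for $\mu=0$, set

$$T(x,y)=\frac{x+\Delta x}{x}.$$

Then $(x(e-T),\,yT)\in\mathcal W$. This is the full-step indicator of [5], without the absolute value or the centering term. It depends only on the point, so we need no assumptions on steplengths or centering parameters.

**The central path.** For each real $\lambda$ there is a unique strictly feasible $(\hat x(\lambda),\hat y(\lambda))$ with $\hat x\hat y=\exp(\lambda)e$; see [10]. The Jacobian of $x\mapsto x(Mx+q)$ is nonsingular there by (2.1), so the path is analytic. Primes denote derivatives in $\lambda$. Differentiation shows that the indicator on the path is

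$$t(\lambda)=T(\hat x,\hat y)=\hat y'/\hat y=e-\hat x'/\hat x. \tag{2.3}$$

**Phases.** An interval $I$, possibly unbounded, is a *phase* with *verdict* $\ell\in\mathcal L$ if

$$\int_I\|t(\lambda)-\ell\|_\infty\,d\lambda\le1 .$$

On a phase, each of $\log\hat x_i-(1-\ell_i)\lambda$ and $\log\hat y_i-\ell_i\lambda$ has oscillation (supremum minus infimum) at most 1. We write $\Phi(I)$ for the least number of phases that cover an interval $I$.

**Lemma 2.1** *Let $(x,y)\in\mathcal C(\gamma)$ have level $\lambda$.*

1. *All components of $x/\hat x(\lambda)$ and $y/\hat y(\lambda)$ lie in $[\gamma/2,2n]$. Also, every solution satisfies $(x^*,y^*)\le n(\hat x,\hat y)$ at every level.*
2. *If $(x\alpha,y\beta)\in\mathcal W$, then $\|\alpha\|_\infty,\|\beta\|_\infty\le\gamma^{-1/2}\|\alpha+\beta\|_\infty$.*
3. *If $(xa,yb)\in\mathcal W$ and $\|(a,b)-(e-\ell,\ell)\|_\infty\le\eta$, then $\|T(x,y)-\ell\|_\infty\le3\gamma^{-1/2}\eta$.*

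**Proof:** The inequality $(x-\hat x)^T(y-\hat y)\ge0$ gives $\sum_i(x_i/\hat x_i+y_i/\hat y_i)\le2n$. The two ratios for index $i$ have product at least $n\gamma$, which gives the lower bound. For a solution, the same sum is at most $n$.

By (2.1),

$$\sum_i x_iy_i(\alpha_i^2+\beta_i^2)\le\sum_i x_iy_i(\alpha_i+\beta_i)^2,$$

and part 2 follows. For part 3, apply part 2 to $\alpha=a-(e-T)$ and $\beta=b-T$. ∎

By part 2, using the target $\sigma x^Ty/n$ in place of 0 changes the indicator by at most $\sigma\gamma^{-3/2}$.

## 3 The Indicators along the Whole Path

Put $\tau=t-\frac12e$ and $p(\tau)=\tau^3-\frac14\tau$. The roots of $p$ correspond to $t_i=0,\frac12,1$.

**Lemma 3.1** *At every point of the central path,*

$$\|\tau\|\le\tfrac12\sqrt n\qquad\text{and}\qquad\|\tau''+p(\tau)\|\le3\,\|\tau\,\tau'\|. \tag{3.1}$$

*Consequently,*

$$\psi(\lambda):=\operatorname{dist}(t(\lambda),\mathcal L)\le18n\int_{\lambda-1}^{\lambda+1}\|t'\| . \tag{3.2}$$

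**Proof:** Applying (2.1) to $(\hat x',\hat y')$ gives $\sum_i(\frac14-\tau_i^2)\ge0$.

Let $\partial=d/d\lambda$ and $\mathcal D=\partial(\partial-\frac12)(\partial-1)$. Since $\mathcal D$ annihilates constants, $(\mathcal D\hat x,\mathcal D\hat y)\in\mathcal W$. Write $\hat y=\exp(\lambda/2)\exp(a)$ and $\hat x=\exp(\lambda/2)\exp(-a)$, so that $a'=\tau$. The identity

$$\mathcal D\big(\exp(\lambda/2)f\big)=\exp(\lambda/2)\big(f'''-\tfrac14f'\big)$$

gives

$$\frac{\mathcal D\hat y}{\hat y}=3\tau\tau'+(\tau''+p(\tau)),\qquad
\frac{\mathcal D\hat x}{\hat x}=3\tau\tau'-(\tau''+p(\tau)).$$

All products $\hat x_i\hat y_i$ are equal, so (2.1) gives the second inequality in (3.1).

Let $v$ be the integral in (3.2), and let $\chi(s)=\max(0,1-|s-\lambda|)$. Then $\int\chi=1$ and

$$\Big|\int\chi\,\tau_i''\Big|=|\tau_i(\lambda+1)-2\tau_i(\lambda)+\tau_i(\lambda-1)|\le v.$$

By (3.1), $|\int\chi\,(\tau_i''+p(\tau_i))|\le\frac32\sqrt n\,v$. The derivative of $p$ is at most $3n/4$ in absolute value on the range of $\tau_i$, so

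$$\Big|p(\tau_i(\lambda))-\int\chi\,p(\tau_i)\Big|\le\tfrac34nv.$$

Hence $|p(\tau_i(\lambda))|\le\frac{13}4nv$. For any real number, the distances to the two farther roots of $p$ have product at least $3/16$. This proves (3.2). ∎

Thus the indicator vector can stay away from $\mathcal L$ only by moving. We next bound its total motion $\Theta=\int_{\mathbf R}\|t'\|$.

A *sign change* of (1.1) is the monotone problem $(\Sigma M\Sigma,\Sigma q)$, where $\Sigma$ is diagonal with entries $\pm1$. In sums and averages over sign changes, those without a strictly feasible point contribute zero. The use of Bézout's theorem for all sign changes at once follows Dedieu, Malajovich and Shub [4].

**Lemma 3.2** *The sum of $\Theta$ over the $2^n$ sign changes is at most $n^{5/2}2^{n-1}$.*

**Proof:** Fix $i$ and a real number $c$. Regard $y=Mx+q$ as a function of $x\in\mathbf C^n$. Consider the $n-1$ quadratic equations

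$$Q_j=x_jy_j-x_iy_i=0\qquad(j\ne i),$$

together with $P=0$. Here $P$ is the determinant whose rows are the gradients $\nabla Q_j$ and the row $(1-c)x_i\nabla y_i-c\,y_i\nabla x_i$. Its degree is at most $n$. By Bézout's theorem [8], the system has at most $n2^{n-1}$ isolated solutions.

Multiplication by $\Sigma$ maps the central path of a sign change into the zero set of the $Q_j$, and it preserves $t_i=y_i'/y_i$. Different sign changes give disjoint images.

Near a point of such an image, $x\mapsto xy$ is biholomorphic. The complex zero set of the $Q_j$ is therefore locally a curve parametrized by $\lambda$, and the $\nabla Q_j$ are independent along it. On this curve $P$ vanishes exactly when

$$0=(1-c)x_iy_i'-c\,y_ix_i'=\exp(\lambda)(t_i-c).$$

If $t_i$ is not constant on the path, every point with $t_i=c$ is thus an isolated solution.

So the nonconstant functions $t_i$, over all sign changes together, take each value at most $n2^{n-1}$ times. Their values lie in one interval of length $\sqrt n$. The total variation of a smooth function is the integral over $c$ of the number of preimages of $c$. Hence these variations sum to at most $n^{3/2}2^{n-1}$. Summing over $i$ completes the proof. ∎

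**Lemma 3.3** *We have $\Phi(\mathbf R)\le1+116n\Theta$. The sum of $\Phi(\mathbf R)$ over all sign changes is at most $59n^{7/2}2^n$.*

**Proof:** By (3.2), $\int\psi\le36n\Theta$. Cut $\mathbf R$ into at most $1+116n\Theta$ intervals $I$ with $\int_I(3\psi+8\|t'\|)\le1$. On each of them $t$ varies by at most $1/8$.

Suppose $\psi\le1/8$ at some point of $I$, and let $\ell\in\mathcal L$ be nearest to $t$ there. Then $\|t-\ell\|_\infty\le1/4$ throughout $I$, so $\|t-\ell\|_\infty=\psi$ on $I$.

Otherwise, choose $\ell$ nearest to $t$ at any point of $I$. Then $\|t-\ell\|_\infty\le\psi+1/4\le3\psi$ on $I$.

In both cases $I$ is a phase. The second assertion now follows from Lemma 3.2. ∎

It remains to pass from the path to its neighborhood. Write points as $z=(1,x,y)$, with coordinates $0,\dots,2n$, and let

$$V=\{(u_0,u,v):v=Mu+u_0q\}.$$

This space has dimension $n+1$. For a positive vector $z$, let $V/z=\{w/z:w\in V\}$. The next lemma plays the role of the subdivision of polarized segments in [2].

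**Lemma 3.4** *Let $D$ be a positive integer. Let $\omega\in[0,1]^{2n+1}$ have $\omega_0=0$ and entries that are multiples of $1/D$. Suppose each function $\log\hat z_j(\lambda)-\omega_j\lambda$ has oscillation at most $A$ on an interval $I$.*

*Then $I$ can be cut into at most $nD+1$ intervals $H$, independent of $\gamma$, with the following properties. Put*

$$\eta(\lambda)=16n^2\gamma^{-1}\exp\big(A-\operatorname{dist}(\lambda,\partial H)/D\big),$$

*and let $(x,y)\in\mathcal C(\gamma)$ have level $\lambda\in H$.*

1. *Let $f:[0,1]\to\mathbf R$ have oscillation at most 1 and $f(0)=0$. Then some $h\in V/z$ has $h_0=0$ and $|h_j-f(\omega_j)|\le\eta(\lambda)$ for all $j$.*
2. *Let $\bar\lambda\in H$ and $\bar z_j=z_j\exp(\omega_j(\bar\lambda-\lambda))$. There is a linear bijection $\mathcal T:V/z\to V/\bar z$ with $\|\mathcal Th-h\|_\infty\le\max\{\eta(\lambda),\eta(\bar\lambda)\}\|h\|_\infty$.*

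**Proof:** Choose constants $b_j$, with $b_0=0$, such that $|\log\hat z_j-\omega_j\lambda-b_j|\le A/2$ on $I$. Let $V(\lambda)$ be obtained from $V$ by dividing coordinate $j$ by $\exp(\omega_j\lambda+b_j)$.

Scale a fixed basis matrix of $V$ in the same way, and consider the logarithm of the largest absolute value of its maximal minors. This is a convex piecewise linear function of $\lambda$. Its slopes have the form $-\sum_{j\in S}\omega_j$ with $|S|=n+1$. The complement of $S$ has $n$ elements, so there are at most $nD+1$ slopes. Cut $I$ at the breakpoints.

On each resulting interval $H$, a single set $S$ attains the maximum. By Cramer's rule, $V(\lambda)$ is described by

$$g_j=\sum_{k\in S}G_{jk}(\lambda)g_k\quad(j\notin S),\qquad |G_{jk}(\lambda)|\le1\quad(\lambda\in H).$$

Each $G_{jk}$ is a constant multiple of $\exp((\omega_k-\omega_j)\lambda)$. It is constant if $\omega_j=\omega_k$. Otherwise, since it is bounded by 1 on all of $H$,

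$$|G_{jk}(\lambda)|\le\delta(\lambda):=\exp(-\operatorname{dist}(\lambda,\partial H)/D).$$

Let $v\in V(\lambda)$ be the scaled image of $z$. By Lemma 2.1, every ratio $v_k/v_j$ is at most $\kappa=4n\exp(A)/\gamma$. Note that $2(n+1)\kappa\delta\le\eta$.

For part 1, take $g\in V(\lambda)$ with $g_k=f(\omega_k)v_k$ on $S$. For $j\notin S$,

$$g_j-f(\omega_j)v_j=\sum_{k\in S}G_{jk}(\lambda)\big(f(\omega_k)-f(\omega_j)\big)v_k .$$

Terms with $\omega_k=\omega_j$ vanish, so $|g_j/v_j-f(\omega_j)|\le\eta/2$. The vector $h=g/v-(g_0/v_0)e$ has the required properties.

For part 2, observe that $V/z=V(\lambda)/v$ and $V/\bar z=V(\bar\lambda)/v$. Let $\mathcal T$ preserve the coordinates in $S$. For $j\notin S$,

$$(\mathcal Th-h)_j=\sum_{k\in S}\big(G_{jk}(\bar\lambda)-G_{jk}(\lambda)\big)h_kv_k/v_j .$$

Its absolute value is at most $(n+1)\kappa(\delta(\lambda)+\delta(\bar\lambda))\|h\|_\infty$. ∎

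**Theorem 3.1** *Let (1.1) be monotone and strictly feasible. There is a set $\Lambda\subset\mathbf R$ with*

$$|\Lambda|\le3n\,\Phi(\mathbf R)\le177\,n^{9/2}\,2^n$$

*that cuts $\mathbf R$ into phases with the following property. For every $\gamma$, if $(x,y)\in\mathcal C(\gamma)$ has its level $\lambda$ in one of these phases, and $\ell$ is the verdict of that phase, then*

$$\|T(x,y)-\ell\|_\infty\le132\,n^2\gamma^{-3/2}\exp\big(-\tfrac12\operatorname{dist}(\lambda,\Lambda)\big). \tag{3.3}$$

*The verdict of the phase that is unbounded below equals 1 on $\mathcal B$, ½ on $\mathcal J$, and 0 on $\mathcal N$. The average of $|\Lambda|$ over the sign changes of the problem is at most $177n^{9/2}$.*

**Proof:** Partition $\mathbf R$ into $\Phi(\mathbf R)$ phases. Apply Lemma 3.4 to each, with $\omega=(0,e-\ell,\ell)$, $D=2$ and $A=1$. Let $\Lambda$ consist of the finite endpoints of the resulting intervals. Lemma 3.3 gives both bounds on $|\Lambda|$. Part 1 of Lemma 3.4 with $f(\omega)=\omega$, followed by part 3 of Lemma 2.1, gives (3.3).

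On the lowest phase, $\hat x_i$ and $\hat y_i$ are within constant factors of $\exp((1-\ell_i)\lambda)$ and $\exp(\ell_i\lambda)$. So the path has a limit point as $\lambda\to-\infty$. This point is a solution, with $x_i>0$ when $\ell_i=1$ and $y_i>0$ when $\ell_i=0$. By part 1 of Lemma 2.1, every solution has $x_i=0$ when $\ell_i<1$ and $y_i=0$ when $\ell_i>0$. ∎

**Remarks:**

- On the lowest phase, (3.3) recovers the limits in [5], with error $O(\sqrt{x^Ty})$.
- The full Newton step with target 0 gives the gap $\sum_ix_iy_iT_i(1-T_i)$. Away from $\Lambda$, it therefore leaves about one quarter of the gap carried by the indices with verdict ½ and removes nearly all the rest. This is the global form of the factor ¼ in [5].

**Corollary 3.1** *Let $(x^k,y^k)$ be any sequence in $\mathcal C(\gamma)$ with $(x^{k+1})^Ty^{k+1}\le\rho\,(x^k)^Ty^k$, where $\rho<1$. Then*

$$\sum_k\operatorname{dist}\big(T(x^k,y^k),\mathcal L\big)\le\frac{528\,n^2|\Lambda|}{\gamma^{3/2}(1-\rho)}=O\Big(\frac{n^{13/2}\,2^n}{\gamma^{3/2}(1-\rho)}\Big).$$

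**Proof:** The levels $\lambda_k$ are at least $\log(1/\rho)$ apart. For each $\lambda^*\in\Lambda$,

$$\sum_k\exp(-|\lambda_k-\lambda^*|/2)\le\frac2{1-\sqrt\rho}\le\frac4{1-\rho}.$$

Now sum (3.3) over $k$. ∎

Infeasible iterates were left open in [5]. The uniform bound extends to them when the starting point dominates a solution and the infeasibility decreases in proportion to the gap. Strict feasibility is not needed here.

**Proposition 3.1** *Let $(x^0,y^0)>0$ satisfy $(x^0,y^0)\ge(x^*,y^*)$ for some solution of the monotone problem (1.1). Put $r=y^0-Mx^0-q$. Let $(x^k,y^k)$ be an infinite sequence of positive points, with gaps $g_k=(x^k)^Ty^k$, such that*

$$y^k=Mx^k+q+\nu_kr,\qquad 0<\nu_k\le1,\qquad x^ky^k\ge\gamma g_ke,$$

$$\gamma\le\frac{g_k}{\nu_kg_0}\le\frac1\gamma,\qquad g_{k+1}\le\rho g_k,\qquad\rho<1.$$

*Let $T^k$ be the indicator for the Newton step with target 0 and $\Delta y=M\Delta x-\nu_kr$. Then, for an absolute constant $C$,*

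$$\sum_k\operatorname{dist}(T^k,\mathcal L)\le(2n/\gamma)^C\,2^n/(1-\rho).$$

*Moreover, $T^k_i$ tends to 1, ½ and 0 on $\mathcal B$, $\mathcal J$ and $\mathcal N$, respectively.*

**Proof:** Put $a=x^0-x^*$ and $b=y^0-y^*$, so that $r=b-Ma$. Adjoin an artificial complementary pair $(\nu,\zeta)$ through

$$y=Mx+q+\nu r,\qquad\zeta=3g_0/\gamma-a^Ty-b^Tx+\nu\,a^Tb .$$

The enlarged problem is monotone, because

$$\Delta x^T\Delta y+\Delta\nu\,\Delta\zeta=(\Delta x-a\Delta\nu)^T(\Delta y-b\Delta\nu)\ge0.$$

Fix an iterate and drop its index. From $(x-\nu a-x^*)^T(y-\nu b-y^*)\ge0$ we obtain

$$\nu(a^Ty+b^Tx)\le g+(x^*+\nu a)^T(y^*+\nu b)\le g+\nu g_0 .$$

Thus $a^Ty+b^Tx\le2g_0/\gamma$. Since $0\le a^Tb\le g_0$, it follows that

$$g_0/\gamma\le\zeta\le4g_0/\gamma,\qquad g\le\nu\zeta\le4g/\gamma^2.$$

The enlarged point is therefore strictly feasible, with centrality $\tilde\gamma=\gamma^3/5$. Apply Theorem 3.1 to the enlarged problem. Write $\tilde T$ for its indicator, $\ell$ for the verdict, and $\delta$ for the exponential factor in (3.3).

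The solution $(x^*,y^*)$ extends with $\nu=0$ and $\zeta^*\ge2g_0/\gamma$. By Lemma 2.1, $\hat\zeta\ge2g_0/((n+1)\gamma)$ at every level, while $\hat\zeta\le8g_0/(\gamma\tilde\gamma)$ at the present level. If $\ell_{n+1}\ge\frac12$, following $\hat\zeta$ down the phase gives $1/\delta\le11(n+1)/\tilde\gamma$. In every case, then, $\ell_{n+1}\le11(n+1)\delta/\tilde\gamma$. Together with (3.3), this gives $|\tilde T_{n+1}|\le(2n/\gamma)^{O(1)}\delta$.

The original Newton step extends to a direction of the enlarged problem with $\Delta\nu=-\nu$. Subtract it from the enlarged Newton step, and divide componentwise by the current point to obtain $(\alpha,\beta)$. Then

$$\alpha_i=-\beta_i=\tilde T_i-T_i\quad(i\le n),\qquad\alpha_{n+1}=\tilde T_{n+1}.$$

Let $m=\max_{i\le n}|\alpha_i|$. The formula for $\zeta$ gives $|\beta_{n+1}|\le2m+|\alpha_{n+1}|$. Monotonicity then gives $\tilde\gamma m^2\le|\alpha_{n+1}|(2m+|\alpha_{n+1}|)$, so $m\le3|\tilde T_{n+1}|/\tilde\gamma$. Hence

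$$|T_i-\ell_i|\le(2n/\gamma)^{O(1)}\delta\qquad(i\le n).$$

The two gaps differ by a factor of at most $5/\gamma^2$, so we can sum as in Corollary 3.1.

Finally, $\zeta^*>0$ and monotonicity force $\nu=0$ at every enlarged solution. Conversely, every original solution near $(x^*,y^*)$ extends to an enlarged one. Since the solution set is convex, both problems have the same partition of $\{1,\dots,n\}$. ∎

## 4 Using the Indicators to Follow the Path

A verdict predicts that each variable is constant, proportional to the square root of the gap, or proportional to the gap. We impose this prediction on $n$ variables and solve for the others. Extrapolation in the square root of the gap is used near the solution in [14]. Here it is used along the whole path.

Call a strictly feasible point *$\beta$-centered at $\mu$* if $\|xy-\mu e\|\le\beta\mu$. We use two standard facts.

First, $\|uv\|\le2^{-3/2}\|u+v\|^2$ whenever $u^Tv\ge0$ [18, Lemma 5.3]. At a point that is ½-centered at $\mu$, the direction (2.2) therefore has $\|\Delta x\Delta y\|\le\mu/5$. The whole step remains ½-centered, and its endpoint is ⅕-centered.

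Second, apply Gaussian elimination with partial pivoting to a basis matrix of $\mathcal W/(x,y)$. The multipliers are at most 1 in absolute value, so the set $S$ of $n$ pivot rows satisfies

$$\|g\|_\infty\le2^n\|g_S\|_\infty\qquad\text{for all }g\in\mathcal W/(x,y). \tag{4.1}$$

**Algorithm 4.1** *Given a point that is ⅕-centered at $\mu_0$, for $k=0,1,\dots$ do*

1. *Round $T(x,y)$ to a nearest $\ell\in\mathcal L$. Put $\omega=(0,e-\ell,\ell)$ and $z=(1,x,y)$.*
2. *Find $S$ satisfying (4.1). Let $z(s)=(1,x(s),y(s))$ be the element of $V$ with $z_j(s)=z_js^{2\omega_j}$ for $j\in S$.*
3. *Find the least $\bar s\geq 0$ such that $\|x(s)y(s)-s^2\mu_ke\|\le\frac12s^2\mu_k$ on $[\bar s,1]$. Move to $z(\bar s)$, and stop if $\bar s=0$.*
4. *Take a full Newton step with target $\bar s^2\mu_k$. Then take one with target $\mu_{k+1}=\bar s^2\mu_k/(1+1/(5\sqrt n))$.*

The curve $z(s)$ has degree at most two. It stays positive for $s\in[\bar s,1]$, $s>0$, because its complementary products do not vanish there. If $\bar s=0$, then $z(0)$ solves (1.1).

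Both Newton steps in step 4 begin at ½-centered points, so every iteration begins at a ⅕-centered point. An iteration costs $O(n^3)$ arithmetic operations and one exact line search on a polynomial of degree at most eight.

**Theorem 4.1** *Let (1.1) be monotone, and start Algorithm 4.1 from a point that is ⅕-centered at $\mu_0$. Let $0\le\underline\mu<\mu_0$ and $I=(\log\underline\mu,\log\mu_0]$. Within $O(n^{5/2}\Phi(I))$ iterations, the algorithm stops or reaches $\mu_k\le\underline\mu$. In particular, it finds an exact solution in $O(n^62^n)$ iterations.*

**Proof:** Partition $I$ into phases and subdivide them by Lemma 3.4. This gives at most $3n\Phi(I)$ intervals. Let $H$ be one of them, with lower endpoint $\lambda_-$. It suffices to show that $\log\mu_k\in H$ for only $O(n^{3/2})$ values of $k$.

Each iterate lies in $\mathcal C(1/(2n))$, and its level is within $1/4$ of $\log\mu_k$. Choose $L=O(n)$ such that

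$$\eta(\lambda)\le\eta_*:=2^{-n-4}/(12\sqrt n)\quad\text{whenever }\operatorname{dist}(\lambda,\partial H)\ge L .$$

Every iteration lowers $\log\mu_k$ by at least $1/(6\sqrt n)$. So only $O(n^{3/2})$ iterations have $\log\mu_k$ within $L+1$ of $\partial H$.

Consider any other iteration with $\log\mu_k\in H$, and let $\lambda$ be its level. By Lemmas 3.4 and 2.1, step 1 returns the verdict of $H$. Take any $s\in(0,1]$ with $\bar\lambda=\lambda+2\log s\ge\lambda_-+L$, and use part 2 of Lemma 3.4 to write

$$\bar h=\frac{z(s)}{z\,s^{2\omega}}=\mathcal Th,\qquad h\in V/z .$$

Since $\bar h=1$ on $S\cup\{0\}$, we have $|h_j-1|\le\eta_*\|h\|_\infty$ on that set. Applying (4.1) to $h-h_0e$ gives

$$\|h-e\|_\infty\le2^{n+2}\eta_*\|h\|_\infty.$$

Hence $\|h\|_\infty\le2$ and $\|\bar h-e\|_\infty\le2^{n+4}\eta_*=1/(12\sqrt n)$. It follows that

$$\Big\|\frac{x(s)y(s)}{s^2\mu_k}-e\Big\|\le\frac15+\frac65\sqrt n\cdot\frac3{12\sqrt n}=\frac12 .$$

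Step 3 therefore accepts every such $s$. If $\lambda_-=-\infty$, the algorithm stops. Otherwise it stops or obtains $\log\mu_{k+1}\le\lambda_-+L+1$. There is thus at most one iteration of this kind for $H$.

The last assertion follows from Lemma 3.3 with $\underline\mu=0$. ∎

The number of phases is also a lower bound for path following. By an *arc of degree $d$* we mean a map from an interval into $\mathcal C(\gamma)$ whose components are polynomials of degree at most $d$, where $d\ge1$.

**Theorem 4.2** *Suppose $m$ arcs of degree $d$ in $\mathcal C(\gamma)$ together attain every level in an interval $I$. Then*

$$\Phi(I)=O\big(m\,n^{7/2}d^4(d+\log(1/\gamma))\big).$$

*For the interval $I$ of Theorem 4.1, Algorithm 4.1 therefore needs $O\big(m\,n^6d^4(d+\log(1/\gamma))\big)$ iterations.*

**Proof:** Put $B=4d+\log(1/\gamma)$, and note that $\log n\le B$. By (3.1), every interval of length $2/\sqrt n$ is a phase with verdict $e/2$. An interval of length $L\ge1$ thus needs only $O(\sqrt n\,L)$ phases.

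Consider one nonconstant arc $z(\theta)$. Its components have at most $2nd$ complex roots in all. For a given $\theta$, let $\theta_0$ be the nearest of the real parts of these roots. For every root $\xi$, the number $|\theta-\xi|$ is within a factor 2 of $\max(|\theta-\theta_0|,|\theta_0-\xi|)$.

Divide the parameter interval according to $\theta_0$, the sign of $\theta-\theta_0$, and the terms that attain these maxima. This gives $O(n^2d^2)$ open subintervals. Their endpoints need one phase each. On a subinterval, with $r=\log|\theta-\theta_0|$, there are integers $0\le k_j\le d$ such that $\log z_j-k_jr$ has oscillation at most $2d$.

Put $D_i=k_i+k_{n+i}$. By centrality, $\lambda-D_ir$ has oscillation at most $B$. Let $I'$ be the interval of levels attained on the subinterval. If two of the $D_i$ differ, then $r$ has oscillation at most $2B$. In that case, and also when all $D_i$ vanish, $I'$ has length $O(dB)$.

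Otherwise all $D_i$ equal some $D$ with $1\le D\le2d$. Put $\omega_j=k_j/D$, so that $\omega_i+\omega_{n+i}=1$. By part 1 of Lemma 2.1, Lemma 3.4 applies on $I'$ with $A=O(B)$. We use it at central points, where the centrality is $1/n$.

In each of the $O(nd)$ resulting intervals, call the set where $\eta\le1/(13nD^6)$ the *core*. Its complement consists of at most two intervals of length $O(dB)$. We claim that a nonempty core is a phase.

Take $f(\omega)=\omega(\omega-\frac12)(\omega-1)$ in part 1 of Lemma 3.4. Since $f(1-\omega)=-f(\omega)$, inequality (2.1) at a point of the core gives

$$\sum_{i=1}^nf(\omega_i)^2\le3n\eta<\frac1{4D^6}.$$

Every nonzero $f(\omega_i)$ has absolute value at least $1/(2D^3)$. Therefore $\omega=(0,e-\ell,\ell)$ for some $\ell\in\mathcal L$.

Taking $f(\omega)=\omega$ now gives $\|t-\ell\|_\infty\le3\sqrt n\,\eta$. The integral of this bound over the core is at most $6\sqrt n\,D/(13nD^6)\le1$, which proves the claim.

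Each subinterval thus needs $O(n^{3/2}d^2B)$ phases. There are $O(mn^2d^2)$ subintervals, and the theorem follows. ∎

## 5 An Extremal Example

The following example attains the factor $2^n$. As in [1, 3], we use widely separated coefficients and study the path on a logarithmic scale. The linear programs in [3] use two inequalities for each doubling. Here one complementary pair suffices.

Let $n\ge2$ and $R>1$, and put

$$h_j=2^{n+1}-2^{j+1},\qquad c_j=R^{2h_j},\qquad a_j=R^{2h_j+2}.$$

Write $u_j=x_1+\dots+x_j$ for $1\le j\le n$, with $u_0=0$, $u_{n+1}=1$ and $y_{n+1}=0$. Define $y=Mx+q$ by

$$y_j-y_{j+1}=a_ju_j+c_ju_{j+1}-c_{j-1}u_{j-1},\qquad j=1,\dots,n. \tag{5.1}$$

Summation by parts gives $x^TMx=\sum_ja_ju_j^2$, so $M$ is positive definite. Also $q=e$. The problem is therefore strictly feasible, and its unique solution $(0,e)$ is strictly complementary.

**Theorem 5.1** *Fix $n\geq2$, $0<\gamma\le1/n$ and $0<\varepsilon\le1/8$. For problem (5.1) there are $2^n$ consecutive intervals of levels, each of length $4\log R$, with the following property. As the gap decreases through them, $T_1$ is within $\varepsilon$ of*

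$$\tfrac12,\ 1,\ \tfrac12,\ 0,\ \tfrac12,\ 1,\ \tfrac12,\ 0,\ \dots$$

*in turn, at all points of $\mathcal C(\gamma)$ whose levels avoid an exceptional set. This set is a union of intervals whose number and total length are bounded independently of $R$.*

*For fixed $\rho\in(0,1)$ and sufficiently large $R$, the following also hold.*

1. *Every set $\Lambda$ for which (3.3) holds has at least $2^n-1$ elements.*
2. *The sum in Corollary 3.1 is at least $(2^n-1)/4$ for some admissible sequence.*
3. *A continuous curve in $\mathcal C(\gamma)$ that crosses these levels and consists of arcs of degree $d$ has at least $2^{n-1}/d$ arcs.*

**Proof:** Take $(x,y)\in\mathcal C(\gamma)$ with gap $g=x^Ty=R^{-2s}$. Put $E_j=u_jy_{j+1}+c_ju_ju_{j+1}\ge0$, so that $E_0=0$. Multiplying (5.1) by $u_j$ gives

$$E_j+a_ju_j^2=x_jy_j+E_{j-1}.$$

By induction,

$$\gamma g\le u_jy_{j+1}+c_ju_ju_{j+1}+a_ju_j^2\le g. \tag{5.2}$$

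For $j<n$, the upper bound and centrality give $u_j\le x_{j+1}/\gamma$. Hence $u_{j+1}\le2x_{j+1}/\gamma$ and $u_jy_{j+1}\le2gu_j/(\gamma u_{j+1})$.

Put $U_j=u_j/\sqrt g$. One of the three terms in (5.2) is at least $\gamma g/3$, none exceeds $g$, and $u_j\le u_{j+1}$ for $j<n$. Therefore

$$\frac{\gamma^2}6\le\frac{U_j}{\min\{U_{j+1},\ (c_jU_{j+1})^{-1},\ a_j^{-1/2}\}}\le1, \tag{5.3}$$

where the first entry of the minimum is omitted for $j=n$. Define

$$\varphi_n(s)=\max(s,1),\qquad\varphi_j(s)=\max\big(|\varphi_{j+1}(s)-2^{j+1}|,\,1\big).$$

Each step of this recursion is 1-Lipschitz. Taking logarithms in (5.3), we find that $-\log_RU_j$ differs from $h_j+\varphi_j(s)$ by at most $n\log_R(6/\gamma^2)$. Since $u_1=x_1$,

$$\log x_1=-(s+h_1+\varphi_1(s))\log R+O(1), \tag{5.4}$$

$$\log(x_1/y_1)=-2(h_1+\varphi_1(s))\log R+O(1), \tag{5.5}$$

with constants that depend only on $n$ and $\gamma$.

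Restrict $s$ to $[-1,2^{n+1}-1]$. The function $\varphi_n$ has a flat piece of length 2, followed by a sloped piece with range $[1,2^{n+1}-1]$. Passing from $\varphi_{j+1}$ to $\varphi_j$ keeps flat pieces flat. It splits each sloped piece into a descent, a flat piece of length 2, and an ascent, and the new sloped pieces have range $[1,2^{j+1}-1]$.

Thus $\varphi_1$ has $2^n$ pieces of length 2. Their slopes are $0,-1,0,1,\dots$, and each sloped piece joins the values 1 and 3. Since $\lambda=-2s\log R-\log n$, each piece corresponds to an interval of levels of length $4\log R$.

By (5.4), on such an interval $\log\hat x_1$ is within $O(1)$ of an affine function of $\lambda$ with slope $1-\vartheta$, where $\vartheta=(1-d\varphi_1/ds)/2$. A phase with $\ell_1\ne\vartheta$ can therefore meet this interval only in a set of bounded length. The number of phases in Theorem 3.1 is bounded independently of $R$, so (3.3) proves the first assertion.

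As $R\to\infty$, each of the $2^n$ intervals contains an arbitrarily long subinterval on which $|t_1-\vartheta|\le1/8$. Suppose a set with fewer than $2^n-1$ points satisfied (3.3). Each of these subintervals would contain a level far from that set, and the first component of the verdict there would be $\vartheta$. This requires $2^n-1$ changes of verdict, a contradiction. Part 1 follows.

Between consecutive subintervals, choose a central point with $t_1\in\{\frac14,\frac34\}$. These $2^n-1$ points have widely separated levels, which proves part 2.

By (5.5), for large $R$ the linear function $x_1-R^{-2h_1-4}y_1$ is positive where $\varphi_1=1$ and negative where $\varphi_1=3$. Its zero set along the curve in part 3 therefore has at least $2^{n-1}$ components. On one arc the function either vanishes identically or has at most $d$ zeros. Each arc thus meets at most $d$ components, which proves part 3. ∎

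## 6 Conclusion

For strictly feasible monotone problems, the values 0, ½ and 1 describe the Tapia indicators throughout a wide neighborhood of the central path, with bounds independent of the data. An early verdict describes the current phase and need not be the optimal partition. Indeed, one indicator can report ½ on exponentially many phases although the solution is strictly complementary.

Early verdicts are nevertheless useful. Acting on them gives a path-following method that is optimal up to a polynomial factor among methods using polynomial arcs of bounded degree. We have not tried to minimize the polynomial factors. We also do not know whether the base 2 is attained when $M$ is symmetric.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810.

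[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proceedings of STOC*, 2022.

[4] J.-P. Dedieu, G. Malajovich, and M. Shub. On the curvature of the central path of linear programming theory. *Found. Comput. Math.*, 5, 2005.

[5] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. On the convergence of the Tapia indicators in the absence of strict complementarity. Technical Report TR93-39, Rice University, 1993.

[6] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. A study of indicators for identifying zero variables in interior-point methods. *SIAM Review*, 36, 1994.

[7] F. Facchinei, A. Fischer, and C. Kanzow. On the identification of zero variables in an interior-point framework. *SIAM J. Optim.*, 10, 2000.

[8] W. Fulton. *Intersection Theory*. Springer, 1984.

[9] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM J. Optim.*, 11, 2000.

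[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer, 1991.

[11] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Math. Oper. Res.*, 21, 1996.

[12] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 3, 1994.

[13] J. Stoer and M. Wechs. On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numer. Math.*, 81, 1999.

[14] J. Stoer, M. Wechs, and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. *Math. Oper. Res.*, 23, 1998.

[15] J. F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Math. Oper. Res.*, 24, 1999.

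[16] R. A. Tapia. On the role of slack variables in quasi-Newton methods for constrained optimization. In *Numerical Optimization of Dynamic Systems*. North-Holland, 1980.

[17] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 74, 1996.

[18] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, 1997.
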